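# Existence of Sound and Complete Multi-Resolution Abstractions for Dynamical Systems with Hyperbolic Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Around an unstable equilibrium, no finite abstraction of fine resolution is approximately bisimilar to the system, even if it is nondeterministic. We study the linear-time alternative. A finite abstraction is *sound and complete* if every trajectory follows an abstract path and every abstract path follows a trajectory, for all time and within a state-dependent resolution.

Our main result is a converse theorem for open maps on a compact state set whose chain recurrent set is hyperbolic. This class allows saddles and chaotic attractors. For initial sets in the interior of the domain, sound and complete abstractions exist at every resolution if and only if the system has the shadowing property. In that case every sufficiently fine mesh provides one. We also prove a version for a single, sufficiently fine resolution, with a loss that does not depend on the size of the abstraction.

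An arbitrary continuous map on a compact metric space, with all states initial, has such abstractions at every resolution exactly when it is a factor of a system with shadowing. For two-dimensional diffeomorphisms, one saddle connection or quadratic tangency excludes them at all fine resolutions. This happens on an open set of planar systems that contains polynomial maps.

## I. Introduction

A finite abstraction is most useful when its verdicts transfer in both directions: a proof on the abstraction holds for the system, and an abstract counterexample is close to a real trajectory. Approximate bisimulations give this guarantee for incrementally stable systems [2], [3]. Multi-resolution bisimulations let the error depend on the state [4]. Coppola, Schnitzer, Giacobbe, Abate and Mazo [1] study their existence and synthesis for incrementally uniformly bounded systems, on transient sets and in the basin of a stable equilibrium. They close by proposing nondeterministic abstractions as a way to reach unstable equilibria and more general attractors.

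This paper determines how far that programme can go. Nondeterminism does not help as long as bisimilarity is required (Proposition 1). It does help if one asks only that the system and the abstraction have the same behaviours up to the resolution, which is what linear-time verification needs.

One sufficient condition is classical. If approximate trajectories stay close to exact ones, a property called *shadowing*, then the transition graph of a fine mesh is sound and complete. A general finite abstraction has much more freedom than a mesh. It may use overlapping cells, cells aligned with invariant manifolds, and memory of the past. For some systems this freedom makes shadowing unnecessary. We prove that it never does so for open maps with hyperbolic recurrence.

**Related work:** Our notion of equivalence is the approximate language equivalence of Girard and Pappas [5], with the state-dependent resolution of [1], [4]. Liu [6] obtains completeness without stability assumptions, but relative to a perturbed system. Here the dynamics are not perturbed. Delimpaltadakis and Gleizer [7] give lower bounds on abstraction size in terms of an average distortion over a finite horizon.

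The link from shadowing to finite graphs goes back to Bowen [8]; see also [9], [10]. Kůrka [11] studied factors of finite automata as a class of simple systems. Good and Meddaugh [12] represent systems with shadowing as factors of inverse limits of shifts of finite type. Peng [13] shows that the extension can be chosen to have shadowing itself, and our Theorem 1 adapts this construction. Shadowing does not pass to factors in general [12], so these results give no converse.

The relation between shadowing and transversality is well studied [14]–[17], and shadowing is known to fail on open sets of maps [18]. A failure of shadowing, however, does not by itself exclude other finite abstractions. To our knowledge, the converse proved here is new. Its proof combines Büchi's use of Ramsey's theorem [19] with a topological form of the inclination lemma [20]. The coupling of passage times behind Theorem 4 is the one that produces Palis's moduli of stability [21].

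**Main Contributions:** For open maps with hyperbolic recurrence and interior initial sets, we show that sound and complete abstractions exist at every resolution exactly when shadowing holds (Theorem 2). Under the same assumptions, fine meshes match any finite abstraction of sufficiently fine resolution. The price is a bounded loss of resolution and a margin in the initial set (Theorem 3).

The equivalence extends to all Axiom A diffeomorphisms of closed manifolds, and on surfaces it becomes a geometric criterion (Corollary 1). We also characterise existence for general continuous maps on compact spaces (Theorem 1), and exhibit an open set of planar systems for which it fails (Theorem 4 and Corollary 2).

**Organisation:** Section II fixes notation, and Section III states the problems. Section IV treats general continuous systems. Section V contains the main result. Section VI describes the obstruction in dimension two, and Section VII gives examples. The longer proofs are in the Appendix.

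## II. Preliminaries

Throughout, $(X,d)$ is a compact metric space. We write $N_r(A)$ for the closed $r$-neighbourhood of $A\subseteq X$ and $\mathcal B_r(x)$ for the open ball.

**Definition 1.** A *transition system* (TS) is a triple $S=(X,X_0,f)$, with $X_0\subseteq X$ nonempty and compact and $f:X\to X$ continuous. A *trajectory* is a finite or infinite sequence in $X$ with $x_{t+1}=f(x_t)$. It is *two-sided* if it is indexed by $\mathbb Z$. ◁

**Definition 2.** A *$\delta$-chain* is a finite or infinite sequence with $d(f(z_t),z_{t+1})\le\delta$. It is *$\eta$-shadowed* if some trajectory satisfies $d(x_t,z_t)\le\eta$ for all $t$. The TS has *shadowing* if for every $\eta>0$ there is $\delta>0$ such that every $\delta$-chain starting in $X_0$ is $\eta$-shadowed. The *chain recurrent set* $\mathrm{CR}$ consists of the points $x$ such that, for every $\delta>0$, some $\delta$-chain with at least two terms leads from $x$ to $x$. ◁

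The set $\mathrm{CR}$ is compact and contained in $f(X)$.

**Definition 3.** A *resolution relation* is a closed set $\overline R\subseteq X\times X$ that contains $\{(x,\hat x):d(x,\hat x)\le\eta\}$ for some $\eta>0$. Its *width* is the maximum of $d$ on $\overline R$. We write $\overline R^{(j)}$ for the $j$-fold composition of $\overline R\cup\overline R^{-1}$. ◁

Every continuous resolution function $\epsilon>0$ defines such a relation by $d(x,\hat x)\le\epsilon(x,\hat x)$, as in [1]. A constant $\epsilon$ gives the *uniform resolution* $\epsilon$. By compactness, $\overline R^{(j)}$ is again a resolution relation.

**Definition 4.** An *abstraction* is a tuple $\hat S=(\hat X,\hat X_0,\hat F,h)$. Here $\hat X$ is a finite set, $\hat X_0\subseteq\hat X$, each state $q$ has a nonempty set of successors $\hat F(q)\subseteq\hat X$, and $h:\hat X\to X$ gives its location. A *path* is a sequence with $q_0\in\hat X_0$ and $q_{t+1}\in\hat F(q_t)$. ◁

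Different states may share a location, so abstractions with finite memory are included. The simplest abstractions have none.

**Definition 5.** A *$\delta$-mesh abstraction* of $S$ has as states the cells $C_i$ of a finite partition of $X$ into sets of diameter at most $\delta$, with locations $\hat x_i\in C_i$. The initial cells are those that meet $X_0$. The transition $i\to j$ is present whenever $f(C_i)\cap C_j\ne\emptyset$, and every transition $i\to j$ satisfies $d(f(\hat x_i),\hat x_j)\le\delta$. ◁

By uniform continuity, these exist for every $\delta>0$. One sampled transition per cell and a modulus of continuity suffice to build one.

## III. Sound and Complete Abstractions

### A. Bisimulation at an Unstable Equilibrium

A bisimulation with resolution $\overline R$ is a relation $R\subseteq X\times\hat X$ that pairs every $x\in X_0$ with an initial state and satisfies $(x,h(q))\in\overline R$ on all its pairs. The system has only one move with which to answer the abstraction. Hence $(x,q)\in R$ must imply $(f(x),q')\in R$ for *every* $q'\in\hat F(q)$. This leads to an elementary obstruction, proved in Appendix A.

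**Proposition 1.** If $X_0$ is a neighbourhood of a Lyapunov unstable equilibrium, then no abstraction is bisimilar to $S$ at any resolution of sufficiently small width. □

### B. Equivalence of Behaviours

**Definition 6.** An infinite trajectory $(x_t)$ and an infinite path $(q_t)$ *match* if $(x_t,h(q_t))\in\overline R$ for all $t\ge0$. At resolution $\overline R$, the abstraction $\hat S$ is

1. *sound* if every infinite trajectory from $X_0$ matches a path;
2. *complete* if every infinite path matches a trajectory.

The TS is *finitely abstractable* if it has a sound and complete abstraction at every resolution. ◁

A complete abstraction has no spurious counterexamples, up to the resolution, at any horizon. The trajectory in item 2 need not start in $X_0$. After deleting the initial states that match no point of $X_0$, it starts within twice the width of $X_0$. For $X_0=X$ there is no distinction.

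**Problem Statement 1.** Determine which systems are finitely abstractable. ◁

**Problem Statement 2.** Determine whether general abstractions can attain resolutions that fine meshes cannot. ◁

The classical sufficient condition takes the following form.

**Proposition 2.** Suppose that $(X,X_0',f)$ has shadowing for a compact neighbourhood $X_0'$ of $X_0$. Then for every $\overline R$ there is $\delta>0$ such that every $\delta$-mesh abstraction of $(X,X_0,f)$ is sound and complete at $\overline R$. □

Indeed, let $\overline R$ contain all pairs at distance at most $\eta$. For $\delta\le\eta$, the cells visited by a trajectory form a matching path. Conversely, the locations along a path form a $\delta$-chain starting in $N_\delta(X_0)$, and this chain is $\eta$-shadowed when $\delta$ is small.

## IV. General Continuous Systems

We call $f$ a *factor* of a continuous map $g$ on a compact metric space $Y$ if there is a continuous surjection $\varphi:Y\to X$ with $\varphi\circ g=f\circ\varphi$.

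**Theorem 1.** The TS $(X,X,f)$ is finitely abstractable if and only if $f$ is a factor of a map $g$ such that $(Y,Y,g)$ has shadowing. □

The proof is in Appendix B. The space $Y$ stores the memory of the abstractions at all resolutions. The criterion needs no assumption beyond continuity, but it quantifies over all possible memories and is therefore hard to refute. The next section removes this quantifier.

## V. Systems with Hyperbolic Recurrence

**Assumption 1 (Openness).** There is an open set $O\subseteq X$ with $f(X)\subseteq O$ such that $f$ maps open subsets of $O$ to open subsets of $X$. ◁

If $X\subset\mathbb R^n$ is mapped into its interior and $f$ is locally injective there, then $O=\operatorname{int}X$ works, by invariance of domain. For a local homeomorphism of a closed manifold we take $O=X$.

**Definition 7.** A compact set $\Lambda\subseteq X$ is *locally hyperbolic* if it has a compact neighbourhood $U$, and there is $c>0$, such that:

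- (H1) for every $\eta>0$ there is $\delta>0$ such that every finite $\delta$-chain in $U$ is $\eta$-shadowed;
- (H2) two two-sided trajectories in $U$ that stay within distance $c$ of each other are equal. ◁

Every hyperbolic set of a $C^1$ diffeomorphism, lying in the interior of the domain, is locally hyperbolic. This is the shadowing lemma together with expansivity [20, Sections 6.4 and 18.1]. The definition itself requires neither differentiability nor invertibility.

**Assumption 2 (Hyperbolic recurrence).** The set $\mathrm{CR}$ is locally hyperbolic. ◁

This allows hyperbolic equilibria and periodic orbits of any stability type, horseshoes, and hyperbolic attractors. It imposes no transversality on the trajectories that connect them, and it does not imply shadowing.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

- (a) $(X,X_0,f)$ is finitely abstractable for every compact $X_0\subseteq O$.
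- (b) $(X,X_0,f)$ has shadowing for every compact $X_0\subseteq O$.
- (c) For every compact $X_0\subseteq O$ and every $\overline R$ there is $\delta>0$ such that every $\delta$-mesh abstraction of $(X,X_0,f)$ is sound and complete at $\overline R$. □

The new implication is (a)⇒(b). It also has a version for a single resolution, which addresses Problem Statement 2.

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $K\subseteq O$ be compact, and let $X_0$ be a compact neighbourhood of $K\cup\mathrm{CR}$. There are $J\in\mathbb N$ and $\epsilon_0>0$, depending only on the system and on these sets, with the following property.

Suppose that $(X,X_0,f)$ has a sound and complete abstraction at a resolution $\overline R$ of width at most $\epsilon_0$. Then, for some $\delta>0$, every $\delta$-mesh abstraction of $(X,K,f)$ is sound at $\overline R$ and complete at $\overline R^{(J)}$. □

When $O=X$ one may take $K=X_0=X$.

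**Remark 1.** The loss in Theorem 3 is local. Let $\epsilon=\epsilon(\hat x)$ be $u$-Lipschitz with $u<1$, for example $\epsilon(\hat x)=u\|\hat x\|+v$. A step of $\overline R\cup\overline R^{-1}$ from $y$ to $y'$ satisfies
$$d(y,y')\le\max\{\epsilon(y),\epsilon(y')\}\le\epsilon(y)/(1-u).$$
Hence $(x,\hat x)\in\overline R^{(J)}$ implies $d(x,\hat x)\le J(1-u)^{-J}\epsilon(\hat x)$. ◁

Both theorems are proved in Appendix C, along the following lines. Hyperbolicity lets us join a trajectory that arrives near $\mathrm{CR}$ to one that departs, provided that we insert a very long wait. The length of this wait is uncontrolled, which is why shadowing can fail. A finite abstraction cannot tell a very long wait from a suitable bounded one. It therefore has a path with the wait removed, and completeness turns this path into a real trajectory. Repeating the operation shadows every sufficiently fine chain.

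A diffeomorphism satisfies *Axiom A* if its nonwandering set is hyperbolic and the periodic points are dense in that set. Combining our argument with known results on shadowing gives the following, proved in Appendix D.

**Corollary 1.** Let $f$ be a $C^1$ Axiom A diffeomorphism of a closed Riemannian $n$-manifold $X$, and let $X_0=X$.

1. The system is finitely abstractable if and only if it has shadowing.
2. For $n=2$, this holds if and only if the stable and unstable manifolds satisfy the $C^0$ transversality condition of [16].
3. All diffeomorphisms in some $C^1$ neighbourhood of $f$ are finitely abstractable if and only if $f$ is structurally stable. In that case the least number of states at uniform resolution $\epsilon$ is $\Theta(\epsilon^{-n})$ as $\epsilon\to0$. □

With Theorem 1, item 1 says that an Axiom A diffeomorphism that is a factor of a system with shadowing has shadowing itself.

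## VI. An Obstruction in Dimension Two

In this section $X$ is either a closed surface or a compact subset of $\mathbb R^2$ mapped into its interior. The map $f$ is a $C^1$ diffeomorphism from a neighbourhood of $X$ onto its image. Assumption 2 is not required.

**Definition 8.** Let $\Lambda\subseteq X$ be a hyperbolic set with one-dimensional stable and unstable manifolds. Let $z\in W^u(p)\cap W^s(p')$ with $p,p'\in\Lambda$. We call $z$ a *one-sided contact* if there are open arcs $\gamma^u\subset W^u(p)$ and $\gamma^s\subset W^s(p')$ through $z$ such that, for all small $r$, one of the two components of $\mathcal B_r(z)\setminus\gamma^u$ misses $\gamma^s$. ◁

Quadratic tangencies are one-sided contacts. So are saddle connections, where the two arcs coincide.

**Theorem 4.** In this setting, suppose that $f$ has a one-sided contact and that $X_0\supseteq f(X)$. Then there is $\epsilon_1>0$ such that $S$ has no sound and complete abstraction at any resolution of width at most $\epsilon_1$. □

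The proof is in Appendix E. The obstruction cannot always be removed by perturbing the model. Newhouse's construction gives a nonempty $C^2$-open set of embeddings of a closed disc into its interior, each having a hyperbolic set with a quadratic tangency between a stable and an unstable manifold [22], [23, Chapter 6]. Polynomial maps are $C^2$-dense on the disc, so Theorem 4 yields the following.

**Corollary 2.** There is a nonempty $C^2$-open set of maps $f$ of the closed disc $X$, containing polynomial maps, for which $(X,X,f)$ is not finitely abstractable. □

## VII. Examples

### A. A Saddle Connection

On $X=[-2,2]\times[-3,3]$, consider
$$x_{t+1}=x_t+0.03\,(x_t-x_t^3),\qquad y_{t+1}=y_t+0.03\,y_t\,(2x_t^2-1-y_t^2).$$
The Jacobian is triangular, with diagonal entries at least $0.67$ and $0.16$. The map is therefore a diffeomorphism onto its image. It moves each face of $X$ inwards, so by monotonicity it maps $X$ into its interior.

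The points $(0,0)$ and $(1,0)$ are hyperbolic saddles, and the segment between them is a saddle connection. By Theorem 4, $(X,X,f)$ has no sound and complete abstraction of fine resolution. Informally, the time spent at the first saddle is stored in the size of $y$, and it determines the time spent at the second. A finite graph cannot compare two unbounded durations.

### B. A Non-Hyperbolic Equilibrium

Let $f(x)=x-0.1x^2(x+1)$ on $X=[-2,1]$. This map is strictly increasing and satisfies Assumption 1. Trajectories from $(0,1]$ converge to $0$, whereas arbitrarily fine chains cross $0$ and continue to $-1$. Shadowing fails.

The restriction to $[0,1]$ has shadowing, because all its trajectories converge uniformly to $0$. So does the restriction to $[-2,0]$. There, a fine chain either stays near $0$, or is shadowed by the trajectory through the first of its terms outside a small neighbourhood of $0$. Since $f$ is a factor of the disjoint union of these restrictions, it is finitely abstractable by Theorem 1. Thus Assumption 2 cannot be dropped from Theorem 2.

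### C. A Map That Is Not Open

Let $X=[-1,1]\cup\{2,3\}$, with $f(x)=(3x-x^3)/2$ on the interval, $f(3)=2$ and $f(2)=0$. Here $\mathrm{CR}$ consists of two sinks and the source $0$, and Assumption 2 holds. The interval map has shadowing, as in the previous example. Adding a separate three-state component for the trajectory $3,2,0,0,\dots$ shows that $f$ is finitely abstractable.

However, fine chains from $2\in f(X)$ can leave the source, and the only trajectory from $2$ cannot. Thus openness cannot be dropped either.

## VIII. Conclusions and Discussion

Nondeterministic abstractions extend two-sided guarantees to unstable equilibria and chaotic attractors, once bisimilarity is replaced by equivalence of behaviours. For open maps with hyperbolic recurrence and interior initial sets, the extension reaches exactly the systems with shadowing. In this class, richer templates and added memory may reduce the number of states, but they do not make any further system finitely abstractable. At a one-sided contact in the plane, no synthesis procedure can succeed at fine resolution.

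Several questions remain open. The proof gives no practical value of $\delta$ and no test for when a mesh has become complete. We do not know whether $J$ in Theorem 3 can be replaced by a universal constant. Finally, our arguments rely on exact timing, so they do not apply to equivalences that ignore stuttering, such as those learned in [24].

## Appendix

### A. Proposition 1

Suppose that a bisimulation exists, and keep one successor of each abstract state. Then every trajectory from $X_0$ matches one of at most $|\hat X|$ paths.

By instability of the equilibrium $x^*$, there are $r>0$, points $x^k\to x^*$ in $X_0$ and times $t_k$ with $d(f^{t_k}(x^k),x^*)\ge r$. Passing to a subsequence, we may assume that $d(f^{t_k}(x^l),x^*)\le r/2$ whenever $l>k$. Any two of these trajectories are at distance at least $r/2$ at some time. If the width is less than $r/4$, no two of them match the same path, which is a contradiction. □

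### B. Theorem 1

($\Leftarrow$) Apply Proposition 2 to $(Y,Y,g)$ at a small uniform resolution, and compose the locations with $\varphi$. The factor map is uniformly continuous and maps the trajectories of $g$ onto those of $f$. The result is therefore sound and complete at the required resolution.

($\Rightarrow$) We follow the construction in [13, Theorem 3.1], with abstractions in place of finite nets. For $i\ge1$, let $\hat S_i$ be sound and complete at uniform resolution $2^{-i}$. Delete its unreachable states and declare all the others initial. Both properties survive, since a tail of a trajectory is a trajectory.

Let $Y$ be the set of sequences $(\pi_1,\pi_2,\dots)$, with $\pi_i$ an infinite path of $\hat S_i$, such that
$$d\big(h_i(\pi_i(t)),\,h_{i+1}(\pi_{i+1}(t))\big)\le2^{1-i}\quad\text{for all }i,t.\tag{1}$$
This set is compact and metrisable in the product topology. Let $g$ shift every path by one step, and put $\varphi\doteq\lim_i h_i(\pi_i(0))$.

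By (1) the limit is uniform, so $\varphi$ is continuous. Each $\pi_i$ is within $2^{-i}$ of a trajectory, so $\varphi\circ g=f\circ\varphi$. Paths that match one common trajectory satisfy (1), so soundness makes $\varphi$ surjective.

To prove shadowing, fix $\eta>0$. Choose $k\ge1$ so that points of $Y$ whose entries $\pi_i(t)$ agree for $i,t\le k$ are within $\eta$. Choose $\delta$ so that points within $\delta$ agree in these entries.

Let $y^0,y^1,\dots$ be an infinite $\delta$-chain, and define $\pi_i(s)\doteq y^s_i(0)$ for $i\le k$. Then $y^s_i(t)=\pi_i(s+t)$ for $i,t\le k$. Hence $\pi_1,\dots,\pi_k$ are paths, and they satisfy (1) for $i<k$. By completeness, $\pi_k$ matches a trajectory. For $i>k$, let $\pi_i$ be a path of $\hat S_i$ that matches this same trajectory. The resulting point lies in $Y$, and its trajectory $\eta$-shadows the chain. □

### C. Theorems 2 and 3

We need two lemmas. The first is standard.

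**Lemma 1.** For every neighbourhood $V$ of $\mathrm{CR}$ there are $m\ge0$ and $\delta_0>0$ such that every $\delta_0$-chain has at most $m$ terms outside $V$.

**Proof:** For $x\notin\operatorname{int}V$, choose $\delta_x>0$ such that no $\delta_x$-chain with at least two terms leads from $x$ to $x$. Choose an open set $W_x\ni x$ on which $d(x',x)\le\delta_x/3$ and $d(f(x'),f(x))\le\delta_x/3$. A $(\delta_x/3)$-chain cannot visit $W_x$ twice, since replacing both visits by $x$ would give a forbidden chain. Cover the compact set $X\setminus\operatorname{int}V$ by $m$ such sets, and let $\delta_0>0$ be at most each of the corresponding numbers $\delta_x/3$. □

The second lemma is the core of the paper.

**Lemma 2.** Let Assumption 1 hold. Let $K,\Lambda\subseteq O$ be compact, with $\Lambda$ locally hyperbolic, and let $X_0$ be a compact neighbourhood of $K\cup\Lambda$. Take $U$ and $c$ as in Definition 7, and decrease $c$ so that
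$$N_{2c}(\Lambda)\subseteq U,\qquad N_{2c}(K\cup\Lambda)\subseteq X_0\cap O.\tag{2}$$
Put $V\doteq N_c(\Lambda)$, fix $m\ge0$, and let
$$J\doteq3+3\lceil\log_2(2m+3)\rceil .$$
Suppose that $(X,X_0,f)$ has a sound and complete abstraction $\hat S$ at a resolution $\overline R$ of width at most $c/(2J)$. Then there is $\delta>0$ with the following property. For every $\delta$-chain $(z_t)$ that starts in $N_c(K)$ and has at most $m$ terms outside $V$, some trajectory satisfies $(x_t,z_t)\in\overline R^{(J)}$ for all $t$.

**Proof:** A *word* is a finite sequence of points of $X$. For sequences with the same indices, write $w\sim_j w'$ if $(w_t,w'_t)\in\overline R^{(j)}$ for all $t$. For $j\le J$, this implies $d(w_t,w'_t)\le c/2$. Fix $\eta_0>0$ such that $\overline R$ contains all pairs at distance at most $\eta_0$.

We call a nonempty word $w$

- *$j$-traced* if $w\sim_j x$ for some finite trajectory $x$;
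- *$j$-accepted* if $w\sim_j h(q_0)h(q_1)\cdots$ for some finite path;
- *admissible* if its first term lies in $N_c(K\cup\Lambda)$.

**Step 1: Three rules.** For $1\le j\le J$ we have:

(R1) An admissible $j$-traced word is $(j+1)$-accepted.

(R2) A $j$-accepted word is $(j+1)$-traced.

For (R1), the tracing trajectory starts in $X_0$ by (2), and soundness applies. For (R2), extend the path to an infinite one and apply completeness.

For $x\in X$, define a Boolean matrix $A_j(x)$, indexed by $\hat X$, by
$$A_j(x)[q,q']=1\iff q'\in\hat F(q)\ \text{ and }\ (x,h(q))\in\overline R^{(j)}.$$
For a word $w$, let $A_j(w)$ be the Boolean product of these matrices along $w$. Then $w$ is $j$-accepted exactly when $A_j(w)$ has a nonzero entry in the row of an initial state.

The tuple $\mu(w)\doteq(A_1(w),\dots,A_J(w))$ takes finitely many values and satisfies $\mu(ww')=\mu(w)\mu(w')$. This gives the third rule, for possibly empty words $\alpha,\beta$:

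(R3) If $\mu(e)^2=\mu(e)$, $j\le J$ and $N\ge1$, then $\alpha e^N\beta$ is $j$-accepted if and only if $\alpha e\beta$ is.

**Step 2: Loops.** By (H1), there is $\delta_1>0$ such that every finite $\delta_1$-chain in $U$ is $\eta_0$-shadowed, and hence $1$-traced. Call a nonempty word $e$ a *loop* if it lies in $V$, $\mu(e)^2=\mu(e)$, and $ee$ is a $\delta_1$-chain.

*Claim.* There is $G\in\mathbb N$ such that every $(\delta_1/2)$-chain of $G$ terms in $V$ contains a loop as a block of consecutive terms.

Partition $X$ into finitely many sets of diameter at most $\delta_1/2$. Colour each pair of indices $s<t$ by $\mu(z_s\cdots z_{t-1})$ together with the set containing $z_s$. The number of colours is finite and independent of the chain. By Ramsey's theorem, for $G$ large there are $s<t<t'$ whose three pairs have the same colour.

Put $e\doteq z_s\cdots z_{t-1}$. Then
$$\mu(e)^2=\mu(z_s\cdots z_{t-1})\,\mu(z_t\cdots z_{t'-1})=\mu(z_s\cdots z_{t'-1})=\mu(e).$$
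The points $z_s$ and $z_t$ lie in the same set, so $d(f(z_{t-1}),z_s)\le\delta_1$. Thus $e$ is a loop.

**Step 3: Gluing at a loop.**

*Claim.* Let $e$ be a loop, let $\alpha e$ be admissible, and let $j+3\le J$. If $\alpha e^N$ and $e^N\beta$ are $j$-traced for all $N\ge1$, then $\alpha e\beta$ is $(j+3)$-traced.

Let $\ell$ and $P$ be the lengths of $\alpha$ and $e$. Since $X$ is compact and $\overline R^{(j)}$ is closed, a diagonal argument gives trajectories
$$(x_t)_{t\ge0}\sim_j\alpha eee\cdots,\qquad(y_t)_{t<|\beta|}\sim_j\cdots eee\beta,$$
where $\beta$ starts at time $0$ in the second relation. By (2), the points $x_t$ with $t\ge\ell$ and $y_t$ with $t<0$ lie in $U$, and $x_0\in O$.

We first show that
$$d(x_{\ell+NP},\,y_{-NP})\to0\quad\text{as }N\to\infty.\tag{3}$$
Otherwise, along a subsequence, $(x_{\ell+NP+t})_t$ and $(y_{-NP+t})_t$ converge termwise to two different two-sided trajectories in $U$. Both are within $c/2$ of the same periodic sequence $\cdots eee\cdots$. This contradicts (H2).

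Now consider the word
$$\zeta_N\doteq x_\ell\cdots x_{\ell+NP-1}\;y_{-NP}\cdots y_{-1}.$$
It lies in $U$ and satisfies $\zeta_N\sim_je^{2N}$. It is a chain whose only jump is the distance in (3). By (H1), for large $N$ it is $\eta_N$-shadowed by a finite trajectory $\xi_N$, with $\eta_N\to0$.

We extend $\xi_N$ in both directions. The set
$$W\doteq\{a\in O:\ d(f^t(a),x_t)<\eta_0\text{ for }0\le t<\ell\}$$
is open and contains $x_0$. By Assumption 1, $f^\ell(W)$ is a neighbourhood of $x_\ell$. For large $N$, the first point of $\xi_N$ is therefore $f^\ell(a)$ for some $a\in W$. The last point of $\xi_N$ tends to $y_{-1}$. By continuity, for large $N$ its next $|\beta|$ iterates are within $\eta_0$ of $y_0,\dots,y_{|\beta|-1}$.

For one large $N$, the trajectory from $a$ thus stays within $\eta_0$ of
$$x_0\cdots x_{\ell-1}\;\zeta_N\;y_0\cdots y_{|\beta|-1}.$$
So $\alpha e^{2N}\beta$ is $(j+1)$-traced, and by (R1) it is $(j+2)$-accepted. By (R3), $\alpha e\beta$ is $(j+2)$-accepted. By (R2), it is $(j+3)$-traced.

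**Step 4: Cutting a chain.** Put $L\doteq2G(m+1)+m$. By uniform continuity, choose $\delta\le\delta_1/2$ so that every $\delta$-chain of at most $L$ terms is $\eta_0$-shadowed by the trajectory from its first term.

Let $z$ be a finite $\delta$-chain as in the statement. Its terms in $V$ form at most $m+1$ maximal runs of consecutive indices. In each run with at least $2G$ terms, select one loop among the first $G$ terms and one among the last $G$. This gives
$$z=w_0\,e_1\,w_1\cdots e_k\,w_k,\qquad k\le2m+2,$$
where the $e_i$ are loops and the $w_i$ may be empty. Let $e_0$ and $e_{k+1}$ be empty words. For each $0\le a\le k$, one of the following holds.

- *Case 1:* $e_a$ and $e_{a+1}$ were selected in the same run. Then $e_aw_ae_{a+1}$ lies in $V$.
- *Case 2:* Otherwise, $e_aw_ae_{a+1}$ contains at most $2G$ terms of each run, and hence at most $L$ terms in total.

**Step 5: Reassembling the chain.** For $0\le a<b\le k+1$ and $M,N\ge1$, put
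$$Z_{a,b}(M,N)\doteq e_a^M\,w_a\,e_{a+1}\cdots e_{b-1}\,w_{b-1}\,e_b^N .$$
These words are admissible, since each starts at $z_0$ or in $V$. We prove by induction on $i\le\lceil\log_2(2m+3)\rceil$ that
$$b-a\le2^i\ \Longrightarrow\ Z_{a,b}(M,N)\text{ is }(3+3i)\text{-traced for all }M,N\ge1 .$$

Let $i=0$, so that the word is $e_a^Mw_ae_{a+1}^N$. In Case 1 it is a $\delta_1$-chain in $U$, and hence $1$-traced. In Case 2, the word with $M=N=1$ is $1$-traced by the choice of $\delta$, and so $2$-accepted by (R1). By (R3), the word is $2$-accepted for all $M$ and $N$. By (R2), it is $3$-traced.

Let $i\ge1$ and $b-a\ge2$. Choose $a<s<b$ with $s-a\le2^{i-1}$ and $b-s\le2^{i-1}$. Apply Step 3 with $j=3i$ and
$$e=e_s,\qquad\alpha=e_a^Mw_a\cdots w_{s-1},\qquad\beta=w_s\cdots w_{b-1}e_b^N .$$
Its hypotheses are the induction hypothesis for $(a,s)$ and $(s,b)$. This completes the induction.

Since $k+1\le2m+3$, the word $z=Z_{0,k+1}(1,1)$ is $J$-traced. For an infinite chain, the initial points of the trajectories that trace its prefixes form a decreasing sequence of nonempty compact sets. The trajectory from any point of their intersection traces the whole chain. □

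**Proof of Theorem 3:** Take $\Lambda=\mathrm{CR}$, which lies in $f(X)\subseteq O$. Choose $c$ and $V$ as in Lemma 2, and then $m$ and $\delta_0$ by Lemma 1. These choices fix $J$ and $\epsilon_0\doteq c/(2J)$ before any resolution or abstraction is given.

Given the abstraction, take $\delta$ from Lemma 2 and decrease it so that $\delta\le\min\{\delta_0,c,\eta_0\}$. Every $\delta$-mesh abstraction of $(X,K,f)$ is then sound at $\overline R$. The locations along any of its paths form a $\delta$-chain that starts in $N_c(K)$ and has at most $m$ terms outside $V$. Lemma 2 gives completeness at $\overline R^{(J)}$. □

**Proof of Theorem 2:** Every compact subset of $O$ has a compact neighbourhood in $O$, so (b)⇒(c) follows from Proposition 2. The implication (c)⇒(a) is immediate.

For (a)⇒(b), let $K\subseteq O$ be compact, and let $X_0\subseteq O$ be a compact neighbourhood of $K\cup\mathrm{CR}$. Fix $J$ and $\epsilon_0$ as above. Given $\eta>0$, apply (a) to $X_0$ at the uniform resolution $\min\{\epsilon_0,\eta/J\}$. By Lemmas 1 and 2, all sufficiently fine chains from $K$ are $\eta$-shadowed. □

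### D. Corollary 1

For a homeomorphism of a compact space, shadowing of finite, one-sided and two-sided chains are equivalent. We use these standard facts [25]. The nonwandering set $\Omega$ of an Axiom A diffeomorphism is a finite union of transitive basic sets. If these sets form no cycle, then $\mathrm{CR}=\Omega$, and all $C^1$-nearby diffeomorphisms satisfy Axiom A.

*Item 1.* Shadowing is sufficient by Proposition 2. Conversely, suppose that the system is finitely abstractable. By Theorem 2, it suffices to exclude cycles.

A cycle consists of finitely many trajectories outside $\Omega$ that connect basic sets in cyclic order. Let $z$ lie on one of them. For every $\delta>0$ there is a $\delta$-chain from $z$ back to $z$ that follows these trajectories and crosses each basic set by transitivity.

Take $\Lambda=\Omega$ and $K=X_0=X$ in Lemma 2. Each connecting trajectory has finitely many points outside $V$. So the chains have at most $m$ terms outside $V$, with $m$ independent of $\delta$. Applying the lemma at arbitrarily fine uniform resolutions gives trajectories that start and later return arbitrarily close to $z$. Hence $z\in\Omega$, a contradiction.

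*Item 2.* An Axiom A diffeomorphism of a closed surface has shadowing if and only if it satisfies the $C^0$ transversality condition [16].

*Item 3.* Suppose that all diffeomorphisms near $f$ are finitely abstractable. Then $f$ has no cycles, so nearby diffeomorphisms satisfy Axiom A and have shadowing by item 1. The $C^1$ interior of the set of diffeomorphisms with shadowing is the set of structurally stable ones [15]. Together with Proposition 2, this proves both directions.

For a structurally stable diffeomorphism there is a constant $\mathcal L$ such that $\delta$-chains are $\mathcal L\delta$-shadowed for all small $\delta$ [14], [17]. Since $f$ is Lipschitz, a mesh with cells of diameter proportional to $\epsilon$ suffices, and it can be chosen with $O(\epsilon^{-n})$ cells. Conversely, the locations of a sound abstraction are $\epsilon$-dense in $X$, which requires order $\epsilon^{-n}$ states. □

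### E. Theorem 4

Write $z_t\doteq f^t(z)$ for $t\in\mathbb Z$. The closure of this trajectory is a compact subset of $f^2(X)$, and so lies in the interior of $f(X)\subseteq X_0$. All the radii below are small enough to stay in that interior. Let $L\ge1$ bound the derivatives of $f$ and $f^{-1}$ near the trajectory.

We use the stable manifold theorem in the following form [20, Section 6.4]. There is $c>0$ such that a point whose forward (backward) trajectory stays within $c$ of that of $\bar p\in\Lambda$ lies on the local stable (unstable) manifold of $\bar p$. These manifolds are embedded arcs that depend continuously on $\bar p$ in the $C^1$ topology. They are uniformly contracted by the iterates of $f$ and $f^{-1}$ respectively, and they meet only at $\bar p$.

**Step 1: Sides are preserved.** For $t\ge0$, let $\Gamma_t$ be the closed arc of $W^u(f^{-t}(p))$ of length $2\sigma$ centred at $z_{-t}$. For all large $t$, this arc lies in a local unstable manifold. We may therefore fix $\sigma>0$ so small that, for all $t\ge0$:

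- $\Gamma_t$ cuts each ball centred at $z_{-t}$ of radius at most $\sigma/2$ into two components;
- arc length along $\Gamma_t$ is at most twice the distance;
- the backward trajectory of any point of $\Gamma_t$ stays within $c/2$ of that of $z_{-t}$.

Take $r>0$ with $2L^2r\le\min\{\sigma,c\}$. Comparing arc lengths shows that a point $x\in\mathcal B_r(z_{-t})$ lies on $\Gamma_t$ exactly when $f^{-1}(x)$ lies on $\Gamma_{t+1}$. So $f^{-1}$ maps each of the two components of $\mathcal B_r(z_{-t})\setminus\Gamma_t$ into one side of $\Gamma_{t+1}$. They go to different sides, because the image of the ball is a neighbourhood of $z_{-t-1}$.

We can thus define a sign on each ball $\mathcal B_{\sigma/2}(z_{-t})$, equal to $0$ on $\Gamma_t$ and to $+$ and $-$ on its two sides, such that
$$\operatorname{sgn}_{t+1}(f^{-1}(x))=\operatorname{sgn}_t(x)\quad\text{for }x\in\mathcal B_r(z_{-t}).\tag{4}$$
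The contact is one-sided. After decreasing $r$, we may therefore choose the signs so that no point of $\mathcal B_r(z)$ with sign $+$ lies on $\gamma^s$.

**Step 2: The side is visible in the past.** Take points $a_k\to z$ with sign $+$ and $d(a_k,z)\le r/(2L)$. Let $s_k$ be the first $t$ with $d(f^{-t}(a_k),z_{-t})>r/(2L)$.

This time is finite. Otherwise $f^{-t}(a_k)$ would eventually lie on the local unstable manifold of $f^{-t}(p)$, and by contraction eventually on $\Gamma_t$. This contradicts (4). By continuity, $s_k\to\infty$.

The point $b_k\doteq f^{-s_k}(a_k)$ has sign $+$ and lies within $r/2$ of $z_{-s_k}$. We claim that
$$\inf_k d(b_k,\Gamma_{s_k})>0.\tag{5}$$
If not, pass to a subsequence along which this distance tends to $0$, $z_{-s_k}\to\bar p\in\Lambda$ and $b_k\to b$. Then $d(b,\bar p)\ge r/(2L)$. The forward trajectory of $b$ stays within $r/2$ of that of $\bar p$. Its backward trajectory stays within $c/2$ of that of $\bar p$, since $b$ is a limit of points of the arcs $\Gamma_{s_k}$. So $b$ lies on both local manifolds of $\bar p$, and $b=\bar p$. This contradiction proves (5).

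Choose $\rho>0$ smaller than $r/2$ and than the infimum in (5). Suppose that a trajectory $x_{-s_k},\dots,x_0$ stays within $\rho$ of $b_k,\dots,a_k$. Its first point has sign $+$, and each $x_{-t}$ lies in $\mathcal B_r(z_{-t})$. By (4), $x_0$ has sign $+$, and so
$$x_0\notin\gamma^s.\tag{6}$$

Next, fix $t_0$ such that $d(z_t,f^t(p'))\le c/2$ for all $t\ge t_0$. If the forward trajectory of a point $x$ stays within $\rho$ of that of $z$, then $f^{t_0}(x)$ lies on the local stable manifold of $f^{t_0}(p')$, within $\rho$ of $z_{t_0}$. Decreasing $\rho$ places this point on $f^{t_0}(\gamma^s)$. Hence
$$\sup_{t\ge0}d(f^t(x),z_t)\le\rho\ \Longrightarrow\ x\in\gamma^s.\tag{7}$$

**Step 3: Splicing paths.** Put $\epsilon_1\doteq\rho/2$, and suppose that some abstraction is sound and complete at a resolution of width at most $\epsilon_1$. Since $b_k\in X_0$, its trajectory matches a path $\pi^k$. There are finitely many states, so after passing to a subsequence and renumbering, the state $\pi^k(s_k)$ does not depend on $k$.

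For each $k$, follow $\pi^1$ up to this common state and then continue along $\pi^k$. This is a path, and by completeness it matches a trajectory. Index that trajectory so that the splice occurs at time $0$. It stays within $\rho$ of $b_1,\dots,a_1$ up to time $0$, and within $\rho$ of the forward trajectory of $a_k$ from time $0$ onwards.

Let $k\to\infty$ along a subsequence for which the initial points converge. The limit trajectory stays within $\rho$ of $b_1,\dots,a_1$ up to time $0$, so $x_0\notin\gamma^s$ by (6). From time $0$ onwards it stays within $\rho$ of the trajectory of $z$, so $x_0\in\gamma^s$ by (7). This is a contradiction. □
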